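# THE INTEGER-VALUED VARIABLES IN THE LINEAR VERTEX PACKING PROBLEM: A PROOF BY ROUNDING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Picard and Queyranne proved that the linear relaxation of the weighted vertex packing problem has a unique maximal set of variables that are integer in an optimal solution. We obtain their theorem by rounding one optimal solution, chosen to have the fewest coordinates equal to 1/2. The proof uses no duality, no flows, no prior half-integrality theorem and no classification of edges. For positive weights, we also give a short proof that their labeling procedure is correct.

## 1. INTRODUCTION

Consider a finite undirected graph $G=(V,E)$ without loops, with vertices $v_1,\dots,v_n$, $m$ edges, and real vertex weights $c=(c_1,\dots,c_n)$. A vertex packing is a set of pairwise nonadjacent vertices. The problem of finding a packing of largest weight has the linear relaxation

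$$
\text{(VLP)}\qquad
\begin{aligned}
\text{Max }\ & cX\\
\text{s.t. }\ & x_i+x_j\le 1 && \text{for } (v_i,v_j)\in E,\\
& 0\le x_i\le 1 && \text{for } i=1,\dots,n.
\end{aligned}
$$

Its feasible set is nonempty and compact, so optimal solutions exist. Two classical results concern their integer coordinates:

(i) The integer coordinates of an optimal solution extend to the incidence vector of a packing of largest weight. This *persistency* theorem is due to Nemhauser and Trotter [8].

(ii) Among the sets of integer coordinates of optimal solutions, only one is maximal under inclusion. This is the theorem of Picard and Queyranne [9].

The proof of (ii) in [9] takes two $(0,\frac12,1)$-valued optimal solutions and overwrites one by the integer coordinates of the other. To justify this, it divides the indices into nine classes and compares the weights of three auxiliary solutions.

Later work on persistency contains shorter arguments that can be adapted to the same step. Kolmogorov [6, Proposition 12] applies a bisubmodular inequality twice; for (VLP), one must first establish half-integrality and bisubmodularity. Shekhovtsov [10, Section 4.2] uses a dual optimum and checks three kinds of edges. Fiorini, Joret, Weltge and Yuditsky [2, proof of Proposition 6] perturb the integer part of a basic solution, after observing that no tight edge joins it to the fractional part. Each of these routes reaches (ii) by showing that parts of two solutions fit together.

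The proof below needs no such step. Convexity alone provides an optimal solution that differs from 1/2 wherever any optimal solution does, and it remains only to round it. Rounding at 1/2 is familiar from the vertex cover literature (see [5] and [1, Chapter 2]), and perturbation arguments for (VLP) go back at least to [7]. We therefore claim no novelty for Lemma I, which is proved here in full. The contribution is the resulting derivation of (ii), which we have not seen elsewhere.

Section 2 contains the whole proof. Section 3, which that proof does not use, treats the labeling procedure of [9].

## 2. THE MAXIMUM SET, OBTAINED BY ROUNDING

Write $I(X)=\{i : x_i \text{ is an integer}\}$. For $a\in[0,1]$, put

$$
r(a)=\begin{cases}0&\text{if } a<1/2,\\ 1/2&\text{if } a=1/2,\\ 1&\text{if } a>1/2,\end{cases}
$$

and apply $r$ to vectors coordinate by coordinate. The function $r$ is nondecreasing, fixes 0 and 1, and satisfies $r(1-a)=1-r(a)$.

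**LEMMA I.** *If $X$ is optimal for (VLP), then so is $r(X)$.*

*Proof:* Apply $r$ to both sides of each constraint

$$0\le x_i,\qquad x_i\le 1,\qquad x_i\le 1-x_j .$$

This shows that $r(X)$ satisfies the constraint, and does so with equality whenever $X$ does. Hence $X+\varepsilon(X-r(X))$ is feasible for small $\varepsilon>0$: the constraints tight at $X$ stay tight, and the others stay slack. Its weight is at most $cX$, so $c\,r(X)\ge cX$. ∎

Let $K$ be the set of indices $k$ such that $y_k=1/2$ in every optimal solution $Y$.

**THEOREM II.** *(VLP) has an optimal solution $X^*$ that is integer at every index outside $K$. Consequently $I(Y)\subseteq I(X^*)$ for every optimal $Y$, and $I(X^*)$ is the unique maximal set of integer-valued variables.*

*Proof:* Choose an optimal $X$ with the fewest coordinates equal to 1/2. Suppose that $x_k=1/2\ne y_k$ for some $k$ and some optimal $Y$. For small $\varepsilon>0$, the optimal solution $(1-\varepsilon)X+\varepsilon Y$ differs from 1/2 at $k$ and wherever $X$ does, contrary to the choice of $X$. So $x_k=1/2$ only for $k\in K$, and by Lemma I we may take $X^*=r(X)$. The consequence follows because no optimal solution is integer at an index of $K$. ∎

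This completes the proof of (ii). Two remarks relate it to the formulation in [9].

*Remark 1.* The solution $X^*$ is $(0,\frac12,1)$-valued. It is also basic: two feasible points with midpoint $X^*$ are both optimal, so they agree with $X^*$ on $K$, and the bounds force agreement elsewhere. Thus the theorem holds, with the same maximum set, if only half-integral or only basic optimal solutions are admitted.

*Remark 2.* The lemma from which [9] deduces the theorem says that, for optimal $X$ and $Y$, some optimal $Z$ has $I(Z)=I(X)\cup I(Y)$. This also follows, even when $X$ and $Y$ are not half-integral. Let $q$ fix 0 and 1 and send all of $(0,1)$ to 1/2. It has the three properties of $r$ used in Lemma I, so it too preserves optimality. Therefore

$$Z=r\left(\tfrac23\,q(X)+\tfrac13\,q(Y)\right)$$

is optimal. It equals $X$ on $I(X)$ and $q(Y)$ elsewhere, as required.

## 3. ALGORITHM FOR FINDING THE MAXIMUM SET

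Picard and Queyranne compute the maximum set from a single maximum flow by a labeling procedure. Iwata, Oka and Yoshida [4] later did the work that follows the flow computation in linear time, leaving a subgraph whose only optimal solution is identically 1/2. We restate the original procedure and verify it without the sensitivity analysis used in [9]. In this section, as in [9], **all weights are positive**.

The network is the one credited to Edmonds and Pulleyblank in [8]. It has a source $s$, a sink $t$, and two nodes $v_j,v'_j$ for each $j$. Its arcs are:

- $(s,v_j)$ and $(v'_j,t)$, of capacity $c_j$, for each $j$;
- $(v_j,v'_k)$ and $(v_k,v'_j)$, of infinite capacity, for each edge $(v_j,v_k)$.

Fix a maximum flow. Its value $\varphi$ equals the minimum capacity of a cut [3]. Let $f_{jk}$ be the flow on $(v_j,v'_k)$, taken to be zero when there is no such arc.

For index sets $L$ and $M$ with incidence vectors $1_L$ and $1_M$, put $D(L,M)=\frac12(1_L-1_M)$. Its coordinates satisfy

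$$d_j+d_k\le0\quad\text{provided that } (j\in L\Rightarrow k\in M)\text{ and }(k\in L\Rightarrow j\in M).\tag{3-1}$$

The next lemma is standard; its proof is included for completeness.

**LEMMA III.** *Let $S$ be the source side of a minimum cut, $L=\{j:v_j\in S\}$ and $M=\{j:v'_j\in S\}$. Then $X^0=\frac12\mathbf 1+D(L,M)$ is optimal for (VLP). Moreover, every optimal $Y$ satisfies:*

(a) *if $f_{jk}>0$, then $y_j+y_k=1$;*

(b) *if $y_k<1$, then $\sum_j f_{jk}=c_k$.*

*Proof:* Let $Y$ be feasible and $U=\mathbf 1-Y$. Then $U\ge0$ and $u_j+u_k\ge1$ on every edge, so

$$\varphi=\sum_{j,k}f_{jk}\le\sum_{j,k}f_{jk}(u_j+u_k)=\sum_k u_k\Big(\sum_j f_{kj}+\sum_j f_{jk}\Big)\le 2cU.\tag{3-2}$$

No arc of infinite capacity leaves $S$, so $X^0$ is feasible by (3-1). The capacity of the cut is

$$\varphi=\sum_{j\notin L}c_j+\sum_{j\in M}c_j=2c(\mathbf 1-X^0).$$

Hence $X^0$ is optimal, and for every optimal $Y$ both inequalities in (3-2) are equalities. The first gives (a) and the second gives (b). ∎

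**Labeling procedure** [9]. Start with $X=X^0$, and perform the following steps for $i=1,\dots,n$.

(1) *Initiating:* let $R=\{j:x_j=1/2\}$. If $i\notin R$, pass to the next $i$. Otherwise set $L=\{i\}$ and $M=\emptyset$.

(2) *Labeling:* apply these two rules until neither adds an index.

- Direct rule: if $j\in L$, $k\in R$ and $(v_j,v_k)\in E$, add $k$ to $M$.
- Reverse rule: if $k\in M$, $j\in R$ and $f_{jk}>0$, add $j$ to $L$.

(3) *Modifying:* if $i\notin M$, replace $X$ by $X+D(L,M)$.

In [9], step (2) stops as soon as $i$ enters $M$. This does not affect the output.

**THEOREM IV.** *For positive weights, the procedure returns an optimal solution whose integer-valued variables form the maximum set. Given the maximum flow and the minimum cut, it takes $O(n(n+m))$ operations.*

*Proof:* There are at most $n$ labelings, each a graph search taking $O(n+m)$ operations. Correctness has two parts.

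(i) *The vector $X$ stays optimal and $(0,\frac12,1)$-valued.* Assume this holds before a modification. Since $L,M\subseteq R$, only coordinates equal to 1/2 can change, and they become 0 or 1. Edges with both ends in $R$ remain satisfied by (3-1). An edge with exactly one end in $R$ has value 0 at its other end. So the new vector is feasible.

By (a) applied to $X$, if $k\in M$ and $f_{jk}>0$, then $j\in R$, and hence $j\in L$. With (b), this gives

$$\sum_{k\in M}c_k=\sum_{k\in M}\sum_{j\in L}f_{jk}\le\sum_{j\in L}c_j .$$

Thus the weight does not decrease.

(ii) *For the final $X$, the set $R=\{j:x_j=1/2\}$ equals $K$.* Let $Y$ be optimal and $i\in R$. The labeling started from $i$ ended with $i\in M$, since otherwise $x_i$ would have become 1 and stayed so. Throughout that labeling,

$$y_j\ge y_i\ \text{ for } j\in L,\qquad y_k\le 1-y_i\ \text{ for } k\in M.$$

Indeed, the direct rule preserves these inequalities by feasibility of $Y$, and the reverse rule preserves them by (a). Hence $y_i\le1/2$ for every $i\in R$.

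Now let $k\in R$. Since $c_k>0$, (b) applied to $X$ gives an index $j$ with $f_{jk}>0$. By (a), $j\in R$ and $y_j+y_k=1$, which forces $y_k=1/2$. So $R\subseteq K$. The reverse inclusion holds because $X$ is optimal. ∎

**Application:** Take the triangle $v_1v_2v_3$ together with the edges $(v_3,v_4)$ and $(v_4,v_5)$, with unit weights. The constraints imply $x_1+x_2+x_3\le 3/2$ and $x_4+x_5\le1$, and the optimal solutions are

$$\left(\tfrac12,\tfrac12,\tfrac12,\,a,\,1-a\right),\qquad 0\le a\le\tfrac12 .$$

Every choice $a<1/2$ gives the fewest coordinates equal to 1/2, and rounding yields $X^*=(\frac12,\frac12,\frac12,0,1)$.

For the procedure, take $f_{12}=f_{23}=f_{31}=f_{45}=f_{54}=1$ and $S=\{s\}$, so that $X^0=\frac12\mathbf 1$. The labelings from $i=1,2,3,4$ each end with $i\in M$. The labeling from $i=5$ ends with $L=\{5\}$ and $M=\{4\}$, and produces the same $X^*$.
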